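\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Multivariate Density Estimation via Adaptive Partitioning:\\
An Elementary Proof for the Sieve MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liu and Wong on the Hellinger convergence rate of the sieve maximum likelihood estimator over binary partitions. The estimator has only finitely many possible values, and one application of Markov's inequality bounds the probability of each. The required moment bound comes from the inequality of arithmetic and geometric means. No metric entropy, empirical process theory or Kullback--Leibler approximation is needed. The estimator, the assumptions and the rate are unchanged, and the proof yields an explicit exponential bound for finite samples.
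\end{abstract}

\section{Introduction}

A histogram in several dimensions is useful only if its cells are placed where the density varies. A natural way to place them is to split the sample space recursively and keep the partition of highest likelihood. Liu and Wong \cite{LW1} proved that this method converges at the rate $n^{-r/(2r+1)}$, up to a power of $\log n$, whenever the true density is square integrable and can be approximated with Hellinger error $O(I^{-r})$ using $I$ cells. The dimension affects the exponent only through $r$. In this paper we prove their theorem from first principles.

\subsection{Challenges in the analysis of the sieve MLE}

A proof has to deal with two difficulties. The first is that the likelihood is maximized over a continuum of densities. In \cite{LW1} this is handled by bounding the bracketing entropy of the sieve, evaluating an entropy integral, and invoking an inequality of Wong and Shen \cite[Theorem 1]{WS} that rests on chaining.

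The second is that the true density lies outside the sieve and is known to be near it only in Hellinger distance, which by itself does not control a log-likelihood ratio. For this, \cite{LW1} constructs an approximant by projection, bounds two moments of its log-likelihood ratio by means of \cite[Theorem 5]{WS}, and applies Chebyshev's inequality.

\subsection{Likelihood bounds and adaptive partitioning}

The entropy bound of \cite{LW1} and the two theorems of Wong and Shen are used again in \cite{LW2} to study posterior concentration. The likelihood and Bayesian methods are treated together by Liu, Li and Wong \cite{LLW}. For general sieves, Kaji \cite{Kaji} recently obtained sharp conditions under which the Hellinger distance controls moments of a log-likelihood ratio, and deduced a rate theorem under a bracketing condition.

Another line of work avoids bracketing by maximizing over a countable list of densities. Barron and Cover \cite{BC} analyze such estimators by applying Markov's inequality to the square root of a likelihood ratio and summing over the list. Kolaczyk and Nowak \cite{KN} and Willett and Nowak \cite{WN} develop this approach for penalized estimators on recursive partitions with quantized coefficients. These arguments are the closest predecessors of ours. Their general risk bounds measure the approximation error in Kullback--Leibler divergence, so the second difficulty still requires a separate argument.

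Several other ideas used below are also known. Counting empirical frequency vectors is the method of types \cite{Csiszar}. Bounding an error probability by a fractional moment of a likelihood ratio goes back to Chernoff \cite{Chernoff}, and Kleijn and van der Vaart \cite{KV} use such moments, with small exponents, in misspecified models. Mixing an approximant with the uniform density is a standard device. Our Lemma \ref{lem:moment} is related to \cite[Theorem 5]{WS} and \cite[Theorem 1]{Kaji}, which likewise bound a moment by means of a Hellinger distance and a term accounting for large likelihood ratios.

\subsection{Contribution of the paper}

The first difficulty disappears once we note that the exact maximizer already belongs to a finite, nonrandom list: its cell probabilities are multiples of $1/n$. For the second, we compare each density $f$ on the list directly with one approximant $g$ in the sieve, through the moment of $f/g$ of order $1/(4\log n)$. A single pointwise inequality bounds this moment in terms of the Hellinger distances of both $f$ and $g$ from the truth. The tail probability therefore does not have to be split into a bias part and a variance part, and neither the mean nor the variance of a log-likelihood ratio has to be estimated. The proof invokes none of the results cited above.

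Section \ref{sec:setup} defines the estimator and states the theorem, and Section \ref{sec:proof} contains the proof. Section \ref{sec:larger}, which the proof does not need, shows that a slightly larger partition gives a smaller logarithmic factor.

\section{The maximum likelihood estimator on binary partitions}
\label{sec:setup}

Let $\mu$ be Lebesgue measure on $\Omega=[0,1]^p$. Integrals and the norm $\|\cdot\|_2$ are taken with respect to $\mu$. The observations $Y_1,\dots,Y_n$ are independent with density $f_0$ on $\Omega$. The Hellinger distance $\rho$ between two densities is given by
\begin{equation}
\label{eq:hellinger}
\rho^2(f,g)=\|\sqrt f-\sqrt g\|_2^2=2-2\int\sqrt{fg}.
\end{equation}

\subsection{Densities on binary partitions}

A \emph{binary partition of size $I$} is obtained from $\{\Omega\}$ by $I-1$ successive cuts, each of which halves one existing cell along one coordinate. We write $\Theta_I$ for the set of densities that are constant on the cells of some binary partition of size $I$.

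As in \cite{LW1}, a density $f_0$ belongs to $\mathcal F_0$, with constants $A,r>0$, if $\|f_0\|_2<\infty$ and for each $I$ there is $f_I\in\Theta_I$ with
\begin{equation}
\label{eq:approx}
\rho(f_I,f_0)\le AI^{-r}.
\end{equation}

\subsection{The sieve MLE}
\label{sec:mle}

The sieve MLE $\hat f_{n,I}$ is any maximizer over $\Theta_I$ of $L_n(f)=\sum_{j=1}^n\log f(Y_j)$. Ties may be broken arbitrarily.

Fix a partition $\{\Omega_i\}_{i=1}^I$ and let $N_i$ be the number of observations in $\Omega_i$. The histogram $h$ on this partition equals $N_i/(n\mu(\Omega_i))$ on $\Omega_i$. If a density $f$ is constant on each $\Omega_i$ and gives it mass $q_i$, then $\log t\le t-1$ yields
\[
L_n(f)-L_n(h)=\sum_{i:N_i>0}N_i\log\frac{nq_i}{N_i}
\le\sum_{i:N_i>0}(nq_i-N_i)\le0,
\]
with equality throughout only if $f=h$. There are finitely many partitions of size $I$. Hence a maximizer exists, and every maximizer is a histogram.

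\subsection{Main result on convergence rate}

\begin{theorem}
\label{th:main}
Let $f_0\in\mathcal F_0$, with constants $A$ and $r$. Fix $\kappa>0$, and let $I=I_n$ be positive integers with $I\sim\kappa(n/\log n)^{1/(2r+1)}$. Then for every constant $D>(16\kappa+32A^2\kappa^{-2r})^{1/2}$,
\[
\mathbb P_{f_0}\Big(\rho(\hat f_{n,I},f_0)\ge
D\,n^{-\frac r{2r+1}}(\log n)^{\frac12+\frac r{2r+1}}\Big)\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{LW1} is the case $\kappa=(2^8A^2r/c_1)^{1/(2r+1)}$, where $c_1\in(0,1)$, with $I$ rounded to an integer in either direction. The threshold for $D$ involves neither $p$ nor $\|f_0\|_2$. The density $f_0$ may be unbounded and may vanish, and there is no restriction on the depth of the partitions.
\end{remark}

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

In Section \ref{sec:count} we count the possible values of the estimator. In Section \ref{sec:moment} we bound a fractional moment of a likelihood ratio. Section \ref{sec:rate} combines the two by a union bound. Throughout,
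\[
n\ge3,\qquad \lambda=\frac1{4\log n}\le\frac14 .
\]

\subsection{Calculation of the number of histograms}
\label{sec:count}

\begin{lemma}
\label{lem:count}
There is a nonrandom set $\mathcal H\subset\Theta_I$, with at most $\{pI(n+1)\}^I$ elements, that contains $\hat f_{n,I}$ for every sample.
\end{lemma}

\begin{proof}
By Section \ref{sec:mle}, the estimator is determined by a partition and by the counts $N_1,\dots,N_I$. Each of the $I-1$ cuts can be chosen in at most $pI$ ways, and each count in at most $n+1$ ways.
\end{proof}

\subsection{An inequality for the likelihood ratio}
\label{sec:moment}

\begin{lemma}
\label{lem:moment}
Let $f_0,f,g$ be densities on $\Omega$ with $\|f_0\|_2<\infty$ and $g\ge n^{-2}$. Then
\[
\int f_0\Big(\frac fg\Big)^{\lambda}
\le1-\frac\lambda2\rho^2(f,f_0)+4\rho^2(g,f_0)+\frac{3\|f_0\|_2}{n}.
\]
\end{lemma}

\begin{proof}
Put $u=\sqrt{f_0}$, $v=\sqrt f$, $w=\sqrt g$, $R=(v/w)^{2\lambda}$ and $m=\min\{u^2,(u-w)^2\}$. We claim that, at every point,
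\begin{equation}
\label{eq:pointwise}
u^2R\le\{u+\lambda(v-w)\}^2+mR .
\end{equation}
If $w\ge2u$, then $m=u^2$ and this is clear. If $w<2u$, then $u^2-m=(2u-w)w$. The weighted inequality of arithmetic and geometric means, followed by $ab\le\{(a+b)/2\}^2$, gives
\[
(u^2-m)R=(2u-w)\,w^{1-2\lambda}v^{2\lambda}
\le(2u-w)\{w+2\lambda(v-w)\}\le\{u+\lambda(v-w)\}^2 ,
\]
which proves the claim.

We now integrate the two terms on the right of \eqref{eq:pointwise}. By \eqref{eq:hellinger}, the bound $\rho^2(f,g)\le2\rho^2(f,f_0)+2\rho^2(g,f_0)$ and $\lambda\le1/4$,
\begin{align*}
\int\{u+\lambda(v-w)\}^2
&=1-\lambda\rho^2(f,f_0)+\lambda\rho^2(g,f_0)+\lambda^2\rho^2(f,g)\\
&\le1-\frac\lambda2\rho^2(f,f_0)+\rho^2(g,f_0).
\end{align*}
Since $w\ge1/n$ and $n^{4\lambda}=e$, we have $R\le(nv)^{2\lambda}=e\,(v/n)^{2\lambda}\le3(1+v/n)$. Therefore
\[
\int mR\le3\int(u-w)^2+\frac3n\int u^2v
\le3\rho^2(g,f_0)+\frac{3\|f_0\|_2}{n},
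\]
by the Cauchy--Schwarz inequality and $\|v\|_2=1$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{Convergence rate}
\label{sec:rate}

\begin{proof}[Proof of Theorem \ref{th:main}]
With $f_I$ as in \eqref{eq:approx}, let $g=(1-n^{-2})f_I+n^{-2}$, which belongs to $\Theta_I$. Since $\sqrt g\ge(1-n^{-2})\sqrt{f_I}$, formula \eqref{eq:hellinger} gives $\rho^2(g,f_0)\le A^2I^{-2r}+2n^{-2}$. Put $B=4A^2nI^{-2r}+3\|f_0\|_2+3$. By independence, Lemma \ref{lem:moment}, $1+t\le e^t$ and $8/n\le3$, every density $f$ satisfies
\begin{equation}
\label{eq:product}
\mathbb E_{f_0}\prod_{j=1}^n\Big(\frac{f(Y_j)}{g(Y_j)}\Big)^\lambda
\le\exp\Big(B-\frac{n\rho^2(f,f_0)}{8\log n}\Big).
\end{equation}
If $\hat f_{n,I}=f$, then $L_n(f)\ge L_n(g)$, so the product in \eqref{eq:product} is at least $1$. By Markov's inequality, the right side of \eqref{eq:product} thus bounds $\mathbb P_{f_0}(\hat f_{n,I}=f)$. Summing over the $f\in\mathcal H$ with $\rho(f,f_0)\ge\epsilon$ and using Lemma \ref{lem:count}, we obtain, for all $n\ge3$, $I\ge1$ and $\epsilon>0$,
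\begin{equation}
\label{eq:finite}
\mathbb P_{f_0}\big(\rho(\hat f_{n,I},f_0)\ge\epsilon\big)
\le\exp\Big(I\log\{pI(n+1)\}+B-\frac{n\epsilon^2}{8\log n}\Big).
\end{equation}

Now let $J=(n/\log n)^{1/(2r+1)}$, so that $I\sim\kappa J$ and $nJ^{-2r}=J\log n$. The radius in the theorem is $\epsilon=DJ^{-r}\sqrt{\log n}$. For large $n$ we have $pI(n+1)\le n^2$, so the exponent in \eqref{eq:finite} is at most
\[
\Big(2\kappa+4A^2\kappa^{-2r}-\frac{D^2}8+o(1)\Big)J\log n .
\]
By the choice of $D$, this tends to $-\infty$.
\end{proof}

\begin{remark}
The rule for cutting cells was used only to count partitions. If each cut may be placed at any of $G$ prescribed positions along a coordinate, with $G$ fixed, the proof goes through with $pG$ in place of $p$. This gives the extension stated in \cite[Remark 2.1]{LW1}.
\end{remark}

\section{Application to the choice of partition size}
\label{sec:larger}

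Combining the case $f=f_0$ of \eqref{eq:product} with the square-root argument of Barron and Cover \cite{BC} shows that a slightly larger partition removes the factor $(\log n)^{r/(2r+1)}$ from the bound.

\begin{theorem}
Let $f_0\in\mathcal F_0$, with constants $A$ and $r$, and let $I\sim n^{1/(2r+1)}$. Then for every constant $D>\max(8,32A^2)^{1/2}$,
\[
\mathbb P_{f_0}\Big(\rho(\hat f_{n,I},f_0)\ge D\,n^{-\frac r{2r+1}}\sqrt{\log n}\Big)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Let $\epsilon$ be the stated radius, and keep $g$ and $B$ from Section \ref{sec:rate}. Almost surely $L_n(f_0)$ is finite. Since $L_n(\hat f_{n,I})\ge L_n(g)$, the event $\rho(\hat f_{n,I},f_0)\ge\epsilon$ implies one of the following:
\begin{enumerate}
\item[(i)] $L_n(f)-L_n(f_0)\ge-n\epsilon^2/2$ for some $f\in\mathcal H$ with $\rho(f,f_0)\ge\epsilon$;
\item[(ii)] $L_n(f_0)-L_n(g)\ge n\epsilon^2/2$.
\end{enumerate}
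For a fixed $f$ with $\rho(f,f_0)\ge\epsilon$, formula \eqref{eq:hellinger} gives
\[
\mathbb E_{f_0}e^{\{L_n(f)-L_n(f_0)\}/2}=\{1-\rho^2(f,f_0)/2\}^n\le e^{-n\epsilon^2/2}.
\]
By Markov's inequality and a union bound, (i) has probability at most $|\mathcal H|e^{-n\epsilon^2/4}$. By Markov's inequality and \eqref{eq:product} with $f=f_0$, (ii) has probability at most $e^{B-\lambda n\epsilon^2/2}$. Since $n\epsilon^2\sim D^2I\log n$ and $B\sim4A^2I$, these two bounds are at most
\[
\exp\{(2-D^2/4+o(1))\,I\log n\}
\quad\text{and}\quad
\exp\{(4A^2-D^2/8+o(1))\,I\},
\]
respectively. Both tend to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC}
Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} \textbf{37} 1034--1054.

\bibitem{Chernoff}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} \textbf{23} 493--507.

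\bibitem{Csiszar}
Csisz\'ar, I. (1998). The method of types. \emph{IEEE Trans. Inform. Theory} \textbf{44} 2505--2523.

\bibitem{Kaji}
Kaji, T. (2026). The Hellinger bounds on the Kullback--Leibler divergence and the Bernstein norm. arXiv:2601.17860.

\bibitem{KV}
Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.} \textbf{34} 837--877.

\bibitem{KN}
Kolaczyk, E. D. and Nowak, R. D. (2004). Multiscale likelihood analysis and complexity penalized estimation. \emph{Ann. Statist.} \textbf{32} 500--527.

\bibitem{LLW}
Liu, L., Li, D. and Wong, W. H. (2023). Convergence rates of a class of multivariate density estimation methods based on adaptive partitioning. \emph{J. Mach. Learn. Res.} \textbf{24}(50) 1--64.

\bibitem{LW1}
Liu, L. and Wong, W. H. (2014). Multivariate density estimation via adaptive partitioning (I): Sieve MLE. arXiv:1401.2597.

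\bibitem{LW2}
Liu, L. and Wong, W. H. (2015). Multivariate density estimation via adaptive partitioning (II): Posterior concentration. arXiv:1508.04812.

\bibitem{WN}
Willett, R. M. and Nowak, R. D. (2007). Multiscale Poisson intensity and density estimation. \emph{IEEE Trans. Inform. Theory} \textbf{53} 3171--3187.

\bibitem{WS}
Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} \textbf{23} 339--362.

\end{thebibliography}

\end{document}
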